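# Deep Convolutional Neural Networks: The Arithmetic of Downsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deep convolutional neural network with downsampling can approximate a ridge function on $\mathbb R^d$ with a number of free parameters linear in $d$. This paper asks when a good choice of the downsampling scales makes that number much smaller. The answer is arithmetic. We show that the least size of a one-channel network approximating $x_a+x_{a+n}$, away from the boundary, equals $\sum(p-1)+\log_2(d/n)$ up to an additive constant $4$, where $p$ runs through the prime factors of $n$ with multiplicity. A corresponding result for functions of several distant coordinates shows that, for every $c$, networks with $c+1$ channels can be exponentially smaller than networks with $c$ channels. Finally, we prove that a network which approximates a ridge function accurately enough always yields a multirate factorization of the feature vector. For feature vectors vanishing near the boundary, this determines the cost of extracting the feature up to a constant factor. The lower bounds allow arbitrary depths, weights and continuous activation functions, and the upper bounds are attained with ReLU.

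Keywords: convolutional neural networks, approximation theory, downsampling, ridge functions, channels, lower bounds

## 1 Introduction and Scaling Parameters

Deep convolutional neural networks (DCNNs) process long signals with few parameters by sharing their weights among positions and by shortening the signal through **downsampling**. An approximation theory for one-channel DCNNs was developed by Zhou [15, 16]. In [16] the operator $\mathcal D_m(v)=(v_{im})_i$ with **scaling parameter** $m$ is added to the network. It is shown there that a ridge function $g(\xi\cdot x)$, with $\xi\in\mathbb R^d$ and $g$ Lipschitz-$\alpha$, can be approximated within $\epsilon$ using $8d+O(\epsilon^{-1/\alpha})$ free parameters.

The term $8d$ is the cost of extracting the feature $\xi\cdot x$, which is done with a single downsampling of scale $d$. Many downsamplings of small scales would let a network see the whole input with $O(\log d)$ parameters. This suggests the following question.

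*If the scaling parameters may be chosen freely, which features become cheap, and which scaling parameters should be used?*

Remark 4 of [16] points to sparsity of $\xi$ as a possible source of savings. We shall see that, for one channel, what matters is divisibility of the distances between the nonzero entries.

Throughout, $d\ge2$, $\Omega=[-1,1]^d$, $\|\cdot\|_\infty$ is the norm of $C(\Omega)$, and $[u]$ is the integer part of $u$. Intervals of indices consist of integers.

**Definition 1.** A **downsampled DCNN with $c$ channels** has layers $j=1,\dots,J$. Layer $j$ has a filter length $s_j\in\mathbb N$, a scaling parameter $m_j\in\mathbb N$, a channel number $c_j\le c$, a continuous activation function $\sigma_j:\mathbb R\to\mathbb R$, a filter mask $(w^{(j)}_r)_{r=0}^{s_j}$ of $c_j\times c_{j-1}$ matrices, and biases $b^{(j)}_i\in\mathbb R^{c_j}$. Starting from $h^{(0)}=x$, $c_0=1$ and $d_0=d$, put $d_j=[(d_{j-1}+s_j)/m_j]$ and

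$$y^{(j)}_t=\sum_{r=0}^{s_j}w^{(j)}_rh^{(j-1)}_{tm_j-r},\qquad h^{(j)}_t=\sigma_j\big(y^{(j)}_t-b^{(j)}_{tm_j}\big),\qquad 1\le t\le d_j, \tag{1.1}$$

where $h^{(j-1)}_i=0$ for $i\notin[1,d_{j-1}]$. An output function is an affine function of $h^{(J)}(x)$.

The biases are unrestricted in a set $\mathcal J$ of layers containing $J$. For $j\notin\mathcal J$ they are shared, as in [16]:

$$b^{(j)}_{s_j+1}=b^{(j)}_{s_j+2}=\dots=b^{(j)}_{d_{j-1}}. \tag{1.2}$$

With $M_j=m_1\cdots m_j$ and $R_j=\sum_{i\le j}s_iM_{i-1}$ (so $M_0=1$ and $R_0=0$), we require

$$R_j+1\ge M_j,\qquad j=1,\dots,J. \tag{1.3}$$

The **size** of the network is

$$\mathcal L=\sum_{j=1}^Js_j+\sum_{j\in\mathcal J}d_j. \tag{1.4}$$

For $F\in C(\Omega)$, let $\mathcal L_c(F,\epsilon)$ be the least size of such a network having an output $f$ with $\|f-F\|_\infty\le\epsilon$.

**Remark 1.** The number $\mathcal N$ of free parameters occurring in (1.1) and in the output is at most $5c^2\mathcal L$, and it is at least $\mathcal L$. We use $\mathcal L$ because it gives cleaner formulas.

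Position $t$ of layer $j$ has the receptive field $[tM_j-R_j,tM_j]$, so (1.3) says that neighbouring receptive fields leave no gap. It holds under the usual convention that no stride exceeds the number of taps, that is, $m_j\le s_j+1$ (see [7, 12, 14]). It also holds for the ridge networks in Remark 2 of [16]. Without it a stride of any magnitude would cost nothing, and an architecture could be wired to skip almost all of its input.

The contributions of the paper are the following.

1. To find, up to an additive constant, the least size of a one-channel DCNN that adds two coordinates.
2. To determine how the cost of a function of a few distant coordinates depends on their positions, and to deduce an exponential gap between $c$ and $c+1$ channels.
3. To prove a converse to the method of convolutional factorization: in extracting a linear feature accurately, nonlinear layers cannot do much better than linear ones.

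## 2 Main Results

For $n=p_1\cdots p_\ell$ with primes $p_i$, not necessarily distinct, let

$$A(n)=\sum_{i=1}^\ell(p_i-1),\qquad A(1)=0 .$$

Then $A(mn)=A(m)+A(n)$ and $\log_2n\le A(n)\le n-1$.

### 2.1 Adding two coordinates

We begin with the simplest ridge function that involves more than one coordinate.

**Theorem 1.** *Let $n\in\mathbb N$, $2n\le a\le d-3n$, and $F(x)=x_a+x_{a+n}$. For every $0\le\epsilon<1$,*

$$A(n)+\log_2\frac dn\ \le\ \mathcal L_1(F,\epsilon)\ \le\ A(n)+\log_2\frac dn+4 .$$

*The upper bound is attained by a ReLU network whose output equals $F$.*

**Remark 2.** Take $d=2^{19}$. For $n=65536$ the least size lies between $19$ and $23$. For the prime $n=65537$ it exceeds $65536$. The range of $\epsilon$ cannot be enlarged, since $x_a$ alone has error $1$ and costs $O(\log d)$.

### 2.2 Sparse functions and the number of channels

Call a set $S$ of indices **$n$-spread** if $S\subseteq[2n,d-2n]$ and its distinct points differ by at least $n$. Call $M\in\mathbb N$ **admissible** if $S$ meets at most $c$ residue classes modulo $M$. For $L>0$ put

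$$\kappa_c(S,L)=\min\Big\{A(M)+\frac LM:\ M\text{ admissible}\Big\}.$$

If $F\in C(\Omega)$ depends only on $x_S=(x_a)_{a\in S}$, put

$$\iota(F)=\tfrac12\min_{a\in S}\max\big\{|F(x)-F(x')|:\ x,x'\in\Omega\text{ differ only in coordinate }a\big\}.$$

This is positive exactly when $F$ depends on every coordinate in $S$.

**Theorem 2.** *Let $S$ be $n$-spread with $k\ge2$ points, and let $F\in C(\Omega)$ depend only on $x_S$. Then*

$$\mathcal L_c(F,\epsilon)\ge\kappa_c\Big(S,\frac n{c+1}\Big),\qquad 0\le\epsilon<\iota(F). \tag{2.1}$$

*Conversely, for any set $S$ of $k\ge2$ indices, every linear function of $x_S$ is the output of a ReLU network with $c$ channels and size at most $\kappa_c(S,d)+2$. Every shallow ReLU net in $x_S$ with $N$ hidden neurons is the output of one of size at most $k(\kappa_c(S,d)+3N)$.*

The right side of (2.1) is at least $\frac n{(c+1)d}\kappa_c(S,d)$. So when $n$ is comparable with $d$, the cost of reading the coordinates in $S$ has the exact order $\kappa_c(S,d)$.

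**Corollary 1.** *Let $c\in\mathbb N$ and $d\ge2(c+4)$. There is a sum $F$ of $c+1$ coordinates such that*

$$\mathcal L_{c+1}(F,0)\le\log_2d+4,\qquad \mathcal L_c(F,\epsilon)\ge\frac d{2c(c+1)(c+4)}\quad(0\le\epsilon<1).$$

Expensive sets are not exceptional. Let $\rho$ be Dickman's function, the continuous solution of $u\rho'(u)=-\rho(u-1)$ for $u>1$ with $\rho=1$ on $[0,1]$.

**Corollary 2.** *Fix $c\ge1$, $k\ge2$ and $0\le\epsilon<1$. Let $S$ be a uniformly random $k$-element subset of $[1,d]$, and let $F=\sum_{a\in S}x_a$.*

*(a) If $k\le c$, then always $\mathcal L_c(F,\epsilon)\le\log_2d+4$.*

*(b) If $k\ge c+2$, then for every $\eta>0$ there is $\theta>0$ such that $\mathcal L_c(F,\epsilon)\ge\theta d$ with probability at least $1-\eta$ for all large $d$.*

*(c) If $c=1$ and $k=2$, then for every $u>1$ the probability that $\mathcal L_1(F,\epsilon)\le d^{1/u}$ tends to $\rho(u)$ as $d\to\infty$.*

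### 2.3 General ridge functions

Extend $\xi\in\mathbb R^d$ by zero to $\mathbb Z$, and let $\xi(z)=\sum_a\xi_az^{-a}$ be its symbol. A **multirate factorization with $c$ channels** is an identity

$$\xi(z)=U(z^{M_\ell})\,w_\ell(z^{M_{\ell-1}})\cdots w_2(z^{M_1})\,w_1(z),\qquad M_k=m_1\cdots m_k . \tag{2.2}$$

Here $\ell\ge0$, the $m_k\ge2$ are integers, $w_k$ is a real $c_k\times c_{k-1}$ polynomial matrix with $c_0=1$ and $c_k\le c$, and $U$ is a row of Laurent polynomials. Let $\Theta_c(\xi)$ be the minimum of

$$\sum_{k=1}^\ell(\deg w_k+m_k)+\frac d{M_\ell}$$

over all such factorizations. Then $\log_2d\le\Theta_c(\xi)\le d$.

**Theorem 3.** *Let $0\ne\xi\in\mathbb R^d$ and $F(x)=g(\xi\cdot x)$, where $g$ is continuous and is not constant on any neighbourhood of $0$. There is $\epsilon_0>0$, depending only on $\xi$ and $g$, such that for all $c\in\mathbb N$ and $0\le\epsilon<\epsilon_0$,*

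$$\mathcal L_c(F,\epsilon)\ge\frac{\Theta_{c+2}(\xi)}{19(c+2)^2}. \tag{2.3}$$

*If $\xi$ is supported in $[\delta d,(1-\delta)d]$ for some $\delta>0$, then also*

$$\mathcal L_c(F,\epsilon)\ge\frac{\Theta_c(\xi)}{18c^2+8c/\delta}. \tag{2.4}$$

*Conversely, for every $N\ge2$, a ReLU network with $c$ channels and size at most $2\Theta_c(\xi)+2N$ has the output $g_N(\xi\cdot x)$, where $g_N$ is the piecewise linear interpolant of $g$ on $N$ equal subintervals of $[-\|\xi\|_1,\|\xi\|_1]$.*

If $g$ is Lipschitz-$\alpha$ with constant $C_g$, the error of the last network is at most $C_g(2\|\xi\|_1/N)^\alpha$. If $g(t)$ is $t$, $|t|$ or $\max\{t,0\}$, the error vanishes for $N=2$. In these three cases, for fixed $c$ and $\delta$ and all $\epsilon<\epsilon_0$, the least size has the exact order $\Theta_c(\xi)$. By rescaling, the lower bounds also hold on the unit ball, the domain used in [16].

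### 2.4 Comparison and discussion

The trivial factorization $\ell=0$ in Theorem 3 gives the linear dependence on $d$ found in [16]. Li, Feng and Zhou [7] extract any $m$ linear features with logarithmic depth and at most $8md$ parameters. Their channel numbers are the dimensions of the spaces spanned by patches of the feature vectors. These results are upper bounds.

For sparse functions, the closest work is that of Wang and Wu [12]. They select any $k$ coordinates with $k$ linear channels, or $2k$ ReLU channels, and $O(k^2\log d)$ parameters. Their lower bounds for approximation concern depth and come from the length of the receptive field. Lemma 6(a) below is their selection procedure in a mixed radix. Corollary 1 shows that $k$ channels are necessary in the worst case: with $k-1$, no choice of scales, filter lengths, depth or activation brings the size below order $d$.

Li, Lin and Shen [8] separate one channel from two in terms of universality, for periodic networks without downsampling. The rank bounds in [1, 10] compare shallow with deep, or non-overlapping with overlapping, architectures. To our knowledge, neither the gap between every two consecutive channel numbers nor the dependence on prime factors has been observed before.

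Kohn et al. [4, 5] identify one-channel *linear* networks with strides with products of the form (2.2) and study their geometry. The new part of Theorem 3 is that a *nonlinear* network, which only approximates the function, forces an exact factorization of comparable cost.

Two ideas are borrowed from other fields. The dimension count in Lemma 3 is in the spirit of nonlinear widths [2] and mean dimension [9]. The proof of Theorem 3 uses Forney's minimal bases [3], together with Willems' idea [13] of modelling a sequence by the short linear relations it satisfies.

The results have three limitations. They concern the uniform norm, and we claim nothing about $L^p$ errors. The threshold $\epsilon_0$ in Theorem 3 may be very small, unlike the thresholds in Theorems 1 and 2. For feature vectors reaching the boundary, (2.3) and the upper bound differ by two channels.

## 3 Analysis of Downsampling in DCNNs

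### 3.1 Receptive fields

Fix a network and let $K=\min\mathcal J$. Induction gives $d_j=[(d+R_j)/M_j]$, which is at least $d/M_j$ by (1.3). Hence

$$\mathcal L\ge\sum_{j=1}^Ks_j+d_K,\qquad d_K\ge\max\{1,d/M_K\}. \tag{3.1}$$

Lower bounds for the receptive fields become lower bounds for the size in the following way.

**Lemma 1.** *If $\beta_0=1$ and $\beta_j\le R_j+1$ for $1\le j\le k$, then*

$$\sum_{j=1}^ks_j\ge\sum_{j=1}^k\frac{\beta_j-\beta_{j-1}}{M_{j-1}}.$$

*Proof.* Put $e_j=R_j+1-\beta_j\ge0$, so that $e_0=0$. Since $s_j=(R_j-R_{j-1})/M_{j-1}$, the left side minus the right side is

$$\sum_{j=1}^k\frac{e_j-e_{j-1}}{M_{j-1}}=\sum_{j=1}^{k-1}e_j\Big(\frac1{M_{j-1}}-\frac1{M_j}\Big)+\frac{e_k}{M_{k-1}}\ge0.\qquad\square$$

The next lemma, proved in the appendix, contains all that the lower bounds use about the layer maps.

**Lemma 2.** *Let $1\le j\le K$ and $E_t=[tM_j-R_j,tM_j]$. Then $y^{(j)}_t$ depends only on the $x_a$ with $a\in E_t$. There is a continuous map $\varphi_j$, independent of $t$, such that*

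$$y^{(j)}_t=\varphi_j(x_{tM_j-R_j},\dots,x_{tM_j})\qquad\text{whenever }E_t\subseteq[1,d].$$

*Every output is a continuous function of $y^{(j)}$.*

### 3.2 A bottleneck caused by weight sharing

A layer can have far more neurons than the target function has variables, so a direct dimension count gives nothing. We instead move one short test signal to many positions. The layer encodes it in the same way each time, and this one code has to serve all the positions.

In this subsection we fix $1\le j\le K$ and write $M=M_j$ and $R=R_j$. For a finite interval $I\subset\mathbb Z$, let $\nu(I)$ be the number of $t\in\mathbb Z$ with $E_t\cap I\neq\emptyset$.

**Lemma 3.** *Let $e>c\,\nu(I)$, $\gamma>0$, and let $v\mapsto x(v)$ map $[-\gamma,\gamma]^e$ continuously to sequences supported in $I$ with entries in $[-1,1]$. For $i=1,\dots,e$, let $\tau_i\in M\mathbb Z$ satisfy $I+\tau_i\subseteq[R+1,d-R]$, and let $p^i\in\Omega$ vanish at all indices within distance $R$ of $I+\tau_i$. Define $x^i(v)\in\Omega$ by*

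$$x^i(v)_a=p^i_a+x(v)_{a-\tau_i}.$$

*Suppose that $F\in C(\Omega)$ satisfies $F(x^i(v))=g_i(v_i)$ for all $i$ and $v$, where $\max g_i-\min g_i\ge2\omega>0$ on $[-\gamma,\gamma]$. Then every output $f$ satisfies $\|f-F\|_\infty\ge\omega$.*

*Proof.* A receptive field that meets $I+\tau_i$ lies in $[1,d]$, and $p^i$ vanishes on it. By Lemma 2, on the input $x^i(v)$ the values of $y^{(j)}$ at these $\nu(I)$ positions form a vector $\Phi(v)\in\mathbb R^{c_j\nu(I)}$ that is continuous in $v$ and independent of $i$. The values at the other positions do not depend on $v$. Hence there is a continuous map $\Psi:\mathbb R^{c_j\nu(I)}\to\mathbb R^e$ with

$$f(x^i(v))=\Psi_i(\Phi(v)),\qquad i=1,\dots,e .$$

Suppose that $\|f-F\|_\infty=\omega-2\eta$ with $\eta>0$. Choose a polynomial map $P$ whose components are within $\eta$ of those of $\Psi$ on the compact range of $\Phi$.

Let $g_i$ attain its minimum at $\alpha_i$ and its maximum at $\alpha_i'$, and let $\mu_i$ be the mean of these two values of $g_i$. Consider the box whose $i$-th side has endpoints $\alpha_i,\alpha_i'$. On its face $v_i=\alpha_i$ we have $P_i(\Phi(v))\le\mu_i-\eta$. On the opposite face we have $P_i(\Phi(v))\ge\mu_i+\eta$.

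The Poincaré–Miranda theorem [6] states that a continuous map from an $e$-dimensional box to $\mathbb R^e$ has a zero if, for each $i$, its $i$-th component has opposite signs on the two faces orthogonal to the $i$-th axis. Thus the range of $P$ contains $\prod_i(\mu_i-\eta,\mu_i+\eta)$. But $P$ is a polynomial map on a space of dimension less than $e$, so its range has measure zero. This is a contradiction. $\square$

**Lemma 4.** *Let $S$ be $n$-spread, and suppose that $M$ is not admissible.*

*(a) If $F$ depends only on $x_S$ and $\|f-F\|_\infty<\iota(F)$, then $R\ge n/(c+1)$.*

*(b) If $c=1$, $S=\{a,a+n\}$, $F=x_a+x_{a+n}$ and $\|f-F\|_\infty<1$, then $R\ge n$.*

*Proof.* Suppose the conclusion fails. Put $\Lambda=n-R$ in case (a) and $\Lambda=n$ in case (b). In both cases $R<n$ and

$$(c+1)\Lambda>c(\Lambda+R).$$

For an interval $I$ of $\Lambda$ integers, let $e(I)$ count the elements of $I$ that are congruent modulo $M$ to a point of $S$. Average over $M$ consecutive translates of $I$. The mean of $e(I)$ is at least $(c+1)\Lambda/M$, and the mean of $\nu(I)$ is $(\Lambda+R)/M$. So some $I$ has $e:=e(I)>c\,\nu(I)$.

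Let $a_1,\dots,a_e$ be the elements counted, and choose $\tau_i\in M\mathbb Z$ with $a_i+\tau_i\in S$. Since $\Lambda\le n$, the interval $I+\tau_i$ contains no other point of $S$, and it lies in $[n+1,d-n]\subseteq[R+1,d-R]$. For $v\in[-1,1]^e$, let $x(v)$ equal $v_i$ at $a_i$ and $0$ elsewhere.

In case (b), take $p^i=0$. Then $F(x^i(v))=v_i$, and Lemma 3 with $\omega=1$ gives a contradiction.

In case (a), the other points of $S$ are at distance at least $n-(\Lambda-1)=R+1$ from $I+\tau_i$. Take $p^i$ supported on those points, with values that maximize the oscillation of $F$ in coordinate $a_i+\tau_i$. Lemma 3 with $\omega=\iota(F)$ gives a contradiction. $\square$

### 3.3 Linear layers

Call a layer linear if its activation is the identity and its biases vanish. Write $w^{(j)}(z)=\sum_rw^{(j)}_rz^r$. The following lemma, proved in the appendix, adapts Lemmas 1 and 3 of [16] to several channels.

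**Lemma 5.** *Suppose the first $\ell$ layers are linear, and put $W(z)=w^{(\ell)}(z^{M_{\ell-1}})\cdots w^{(1)}(z)$. With $x$ and $y^{(\ell)}$ extended by zero,*

$$y^{(\ell)}_t=\sum_rW_rx_{tM_\ell-r},\qquad t\in\mathbb Z. \tag{3.2}$$

*With the same masks, ReLU activations, and suitable biases satisfying (1.2), layer $\ell$ produces on $\Omega$ the same values plus a constant.*

The constant can be absorbed by the output or by the biases of a following layer in $\mathcal J$. So linear layers may be used in constructing ReLU networks. We need two kinds. Both have $s_j\ge m_j-1$, and therefore preserve (1.3).

**Lemma 6.** *(a) Given $M$ and at most $c$ residue classes modulo $M$, there are linear layers with $c$ channels, total filter length $A(M)$ and final width $\lceil d/M\rceil$, whose channels list in order the coordinates of $x$ in those classes.*

*(b) Given $N$ linear forms in the neurons of a layer of width $D$, with $ND\ge2$, one further linear layer with one channel, filter length $ND-1$ and width $N$ produces these forms.*

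*Proof.* (a) Write $M=p_1\cdots p_\ell$ with primes $p_j$, and take $m_j=p_j$ and $s_j=p_j-1$. For the class $-r$, where $0\le r<M$, expand $r=\sum_jr_jM_{j-1}$ with $0\le r_j<p_j$. Use the masks $z^{r_j}$ in a channel reserved for this class. By (3.2), that channel carries $x_{tM-r}$. For $M=1$ no layer is needed.

(b) This is the stacking device of [16]. Take scaling parameter $D$. For $1\le t\le N$ and $1\le a\le D$, let $w_{tD-a}$ be the row of coefficients of the $t$-th form at position $a$. These indices are distinct and fill $[0,ND-1]$. The new width is $[(D+ND-1)/D]=N$. $\square$

### 3.4 Minimal bases

The degree of a polynomial vector is the largest degree of its entries. Orthogonal complements in $\mathbb R(u)^M$ refer to the bilinear form $\sum_rP_rQ_r$. We use the following result of Forney [3, Main Theorem and Corollary to Theorem 3].

**Lemma 7.** *Every $\mathbb R(u)$-subspace $\mathcal V\subseteq\mathbb R(u)^M$ has a basis of polynomial vectors $v_1,\dots,v_r$, called a minimal basis, with the following property. Every polynomial vector $v\in\mathcal V$ equals $\sum_ip_iv_i$ with polynomials $p_i$, and*

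$$\deg v=\max_i(\deg p_i+\deg v_i).$$

*The number $\operatorname{ord}\mathcal V=\sum_i\deg v_i$ depends only on $\mathcal V$, and $\operatorname{ord}\mathcal V^\perp=\operatorname{ord}\mathcal V$.*

Fix $M,\lambda\in\mathbb N$ and $I=[1-M,(\lambda-1)M]$. For a finitely supported sequence $\eta$, write its symbol as $\sum_{r=0}^{M-1}z^rP_r(z^M)$, and identify $\eta$ with its polyphase vector $(P_r(u))_r$.

To a sequence $x$ supported in $I$, attach the vector with entries $X_r(u)=\sum_tx_{tM-r}u^t$. This identifies $\mathbb R^I$ with the polynomial vectors of degree less than $\lambda$. Multiplying out gives

$$\sum_{r=0}^{M-1}P_r(u)X_r(u)=\sum_{l\in\mathbb Z}u^{-l}\sum_a\eta_{a+lM}\,x_a. \tag{3.3}$$

So the two vectors are orthogonal exactly when $\eta$ is orthogonal to every translate of $x$ by a multiple of $M$.

**Lemma 8.** *Let $H=(\xi_{a+\tau})_{\tau\in M\mathbb Z,\,a\in I}$ and $Z=\ker H\subseteq\mathbb R^I$. Let $\mathcal V\subseteq\mathbb R(u)^M$ be the orthogonal complement of $Z$. Then $\xi\in\mathcal V$ and*

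$$\operatorname{rank}H=\lambda\dim\mathcal V+\operatorname{ord}\mathcal V.$$

*Proof.* By (3.3), $\xi\in\mathcal V$. Let $\mathcal Z$ be the $\mathbb R(u)$-span of $Z$. Every vector in $\mathcal Z$ is orthogonal to $\xi$, so the polynomial vectors of degree less than $\lambda$ in $\mathcal Z$ are exactly those of $Z$.

Take a minimal basis of $\mathcal Z$, with degrees $\mu_i$. A basis vector with $\mu_i\ge\lambda$ could not occur in the expansion of any element of $Z$. Since $Z$ spans $\mathcal Z$, all $\mu_i$ are less than $\lambda$. Lemma 7 now gives

$$\dim_{\mathbb R}Z=\sum_i(\lambda-\mu_i)=\lambda(M-\dim\mathcal V)-\operatorname{ord}\mathcal V .$$

Subtract this from $\dim\mathbb R^I=\lambda M$. $\square$

## 4 Constructing Networks and Proving the Main Results

### 4.1 Two coordinates and prime factors

*Proof of Theorem 1.* We first prove the lower bound. The set $\{a,a+n\}$ is $n$-spread, and $M$ is admissible exactly when $M\mid n$. Take a one-channel network with error less than $1$. Let $j_0$ be the largest index in $[0,K]$ with $M_{j_0}\mid n$, and put $M=M_{j_0}$. Define

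$$\beta_j=M_j\quad(0\le j\le j_0),\qquad\beta_j=\max\{n,M_j\}\quad(j_0<j\le K).$$

By (1.3) and Lemma 4(b), $\beta_j\le R_j+1$. In Lemma 1, the terms with $j\le j_0$ contribute

$$\sum_{j\le j_0}(m_j-1)\ge A(M). \tag{4.1}$$

If $j_0=K$, then

$$d_K\ge\frac dM\ge\frac nM+\frac{d-n}n\ge A\Big(\frac nM\Big)+\log_2\frac dn,$$

and the bound follows from (3.1).

If $j_0<K$, the remaining terms satisfy

$$\frac{\beta_{j_0+1}-M}M\ge A\Big(\frac nM\Big)+\Big(\frac{\beta_{j_0+1}}n-1\Big),\qquad\frac{\beta_j-\beta_{j-1}}{M_{j-1}}\ge\frac{\beta_j}{\beta_{j-1}}-1\quad(j>j_0+1).$$

The ratios $\beta_{j_0+1}/n,\ \beta_{j_0+2}/\beta_{j_0+1},\dots,\beta_K/\beta_{K-1}$ are at least $1$ and have product $\beta_K/n$. They are integers, except possibly the one at which $M_j$ first exceeds $n$. We have $t-1\ge\log_2t$ for integers $t\ge1$, and $t\ge\log_2t$ for real $t\ge1$. Therefore

$$\sum_{j=1}^Ks_j\ge A(n)+\log_2\frac{\beta_K}n-1 .$$

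Adding $d_K\ge1+\log_2d_K\ge1+\log_2(d/\beta_K)$ proves the lower bound.

For the upper bound, apply Lemma 6(a) with $M=n$. The coordinates $x_a$ and $x_{a+n}$ then occupy neighbouring positions $t_0,t_0+1$ of a layer of width $D=\lceil d/n\rceil$. Add a layer with $s=m=2$, whose mask is $1+z$ if $t_0$ is odd and $z+z^2$ if $t_0$ is even. One of its positions carries $x_a+x_{a+n}$. Its width $D'=[(D+2)/2]$ is at most $d/n$, because $d\ge5n$.

Now apply Lemma 6(a) to this layer with $M=2^{\lceil\log_2D'\rceil}$ to isolate that position. The final width is $1$, so the size is

$$A(n)+2+\lceil\log_2D'\rceil+1\le A(n)+\log_2\frac dn+4.$$

Lemma 5 turns this into a ReLU network. $\square$

### 4.2 Sparse functions and residue classes

*Proof of Theorem 2.* Take a network with error less than $\iota(F)$. Let $j_0$ be the largest index in $[0,K]$ for which $M=M_{j_0}$ is admissible, and put $\beta_j=M_j$ for $j\le j_0$.

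If $j_0=K$, then Lemma 1, (4.1) and (3.1) give $\mathcal L\ge A(M)+d/M$. Otherwise Lemma 4(a) allows us to take $\beta_{j_0+1}=n/(c+1)$, and

$$\mathcal L\ge A(M)+\Big(\frac n{(c+1)M}-1\Big)+d_K\ge A(M)+\frac n{(c+1)M}.$$

In both cases (2.1) holds.

For the converse, let $M$ attain $\kappa_c(S,d)$. By Lemma 6(a), all $x_a$ with $a\in S$ appear in a layer of width $D=\lceil d/M\rceil$, after total filter length $A(M)$. Any linear function of $x_S$ is then an output. If $M=1$, we use one layer with $s=m=1$ and mask $1$, of size $d+2$. In either case the size is at most $\kappa_c(S,d)+2$.

For a shallow net, follow the selection by Lemma 6(b) twice. The first application gathers the $k$ coordinates. The second forms the $N$ inner products, and we give this last layer ReLU activation and unrestricted biases. The size is at most

$$A(M)+kD+kN+N\le k(\kappa_c(S,d)+3N).\qquad\square$$

*Proof of Corollary 1.* By Bertrand's postulate there is a prime $q$ with $\frac d{2(c+4)}\le q\le\frac d{c+4}$. The set $S=\{2q,3q,\dots,(c+2)q\}$ is $q$-spread, and $F=\sum_{a\in S}x_a$ has $\iota(F)=1$.

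With $c+1$ channels every $M$ is admissible, and $M=2^{\lceil\log_2d\rceil}$ gives the upper bound. With $c$ channels, an admissible $M$ divides $iq$ for some $1\le i\le c$. Either $q\mid M$, in which case $A(M)\ge q-1\ge q/2$, or $M\le c$. Hence

$$\kappa_c\Big(S,\frac q{c+1}\Big)\ge\frac q{c(c+1)},$$

and (2.1) gives the lower bound. $\square$

*Proof of Corollary 2.* Part (a) follows by taking $M=2^{\lceil\log_2d\rceil}$. For the other parts, fix a small $\delta>0$ and put $n=\lceil\delta d\rceil$. For large $d$, the set $S$ is $n$-spread with probability $1-O_k(\delta)$.

(b) We may draw the $k$ points independently, since they are distinct with probability $1-O_k(1/d)$. For distinct points no $M>d$ is admissible. If $M\le d$ is admissible, at least two of the points are congruent modulo $M$ to earlier points. Each such event has conditional probability at most $2k/M$, so $M$ is admissible with probability $O_k(M^{-2})$.

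Thus, outside an event of probability $O_k(\delta+1/T+1/d)$, the set is $n$-spread and every admissible $M$ is at most $T$. Then (2.1) gives $\mathcal L_c(F,\epsilon)\ge\delta d/((c+1)T)$. Choose $\delta$ small and $T$ large.

(c) Suppose that $S$ is $n$-spread. Let $D$ be the distance between its two points and $P$ the largest prime factor of $D$. The admissible $M$ are the divisors of $D$. If $P\mid M$ then $A(M)\ge P-1$, and otherwise $d/M\ge P$. Taking $M=D$ for the upper bound, we get

$$P-1\le\kappa_1(S,d)\le P\log_2d+1/\delta .$$

Theorem 2 therefore gives $\log\mathcal L_1(F,\epsilon)=\log P+O_\delta(\log\log d)$.

By Dickman's theorem [11, Chapter III.5], for fixed $u\geq 1$ and $0<\beta\le1$, the number of integers up to $\beta d$ with no prime factor above $d^{1/u}$ is $(\rho(u)+o(1))\beta d$. The distance takes the value $D$ with probability $2(d-D)/(d(d-1))$. Partial summation shows that the probability of $P\le d^{1/u}$ tends to $\rho(u)$. Since $\rho$ is continuous and $\delta$ is arbitrary, the claim follows. $\square$

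### 4.3 Recovering a factorization from a nonlinear network

At each downsampling, Lemma 3 bounds the rank of a matrix of short windows of $\xi$. Lemma 8 converts this bound into a space with few generators, all of low degree. We choose the window lengths so that these spaces are nested. The matrices relating their bases are then the factors in (2.2).

*Proof of Theorem 3.* Let $\gamma>0$ be the minimum of $\|X^{-1}\|_{\ell^\infty\to\ell^\infty}^{-1}$ over the finitely many invertible matrices $X$ of order at most $d$ whose entries are components of $\xi$. Put

$$\epsilon_0=\tfrac12\Big(\max_{[-\gamma,\gamma]}g-\min_{[-\gamma,\gamma]}g\Big)>0 .$$

Take a network with $c$ channels, size $\mathcal L$, and error less than $\epsilon_0$.

*Step 1: the downsampling layers.* Number the layers $j\le K$ having $m_j\ge2$ by $k=1,\dots,\ell^*$. In Steps 1–4, $m_k,M_k,R_k$ refer to the $k$-th of these layers. Let $\Delta_k$ be the total filter length after the previous such layer, up to and including this one. Then $R_k=R_{k-1}+\Delta_kM_{k-1}$ and $M_k\ge2M_{k-1}$, so $R_k/M_{k-1}\le\sum_{i\le k}2^{i-k}\Delta_i$. Together with (3.1), this gives

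$$\frac{R_k}{M_{k-1}}\le\mathcal L,\qquad\sum_{k=1}^{\ell^*}\frac{R_k}{M_{k-1}}\le2\mathcal L,\qquad\frac d{M_{\ell^*}}\le\mathcal L. \tag{4.2}$$

To prove (2.3), put $c'=c+2$ and $\ell=\ell^*$. To prove (2.4), put $c'=c$ and let $\ell$ be the largest index in $[0,\ell^*]$ with $8cR_\ell\le\delta d$. In the second case,

$$\frac d{M_\ell}\le\frac{8c}\delta\mathcal L . \tag{4.3}$$

This is immediate from (4.2) if $\ell=\ell^*$. Otherwise it follows from $d<8cR_{\ell+1}/\delta$ and (4.2).

For $1\le k\le\ell$ put

$$\lambda_k=\Big\lceil\frac{c'R_k}{M_k}\Big\rceil+c'+1 .$$

Since $M_k\le R_k+1\le2R_k$, we have

$$\lambda_kM_k\le(3c'+4)R_k\le7c'R_k. \tag{4.4}$$

Let $I_k,H_k,Z_k,\mathcal V_k$ be the objects of Section 3.4 for $M=M_k$ and $\lambda=\lambda_k$.

*Step 2: a rank bound.* Fix $k$, drop it from the notation, and put $q=[R/M]$. Then $\nu(I)=\lambda+q$ and $\lambda>c'(q+1)$. Call row $\tau$ of $H$ interior if $I+\tau\subseteq[R+1,d-R]$.

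The interior rows have rank at most $c(\lambda+q)$. Otherwise they contain an invertible submatrix $X=(\xi_{a_l+\tau_i})_{i,l=1}^e$ with $c\,\nu(I)<e\le d$. For $v\in[-\gamma,\gamma]^e$, let $x(v)$ equal $(X^{-1}v)_l$ at $a_l$ and $0$ elsewhere. Its entries lie in $[-1,1]$ by the choice of $\gamma$. With $p^i=0$ we have $\xi\cdot x^i(v)=v_i$. Lemma 3 then makes the error at least $\epsilon_0$, a contradiction.

If a nonzero row is not interior, then $I+\tau$ meets $[1,R]$ or $[d-R+1,d]$. Each of these intervals is met for at most $\lceil(\lambda M+R-1)/M\rceil\le\lambda+q+1$ values of $\tau$. In the setting of (2.4) there are no such nonzero rows, because $R+\lambda M\le8cR\le\delta d$. In both settings,

$$\operatorname{rank}H\le c'(\lambda+q+1)<(c'+1)\lambda .$$

Since $0\ne\xi\in\mathcal V_k$, Lemma 8 yields

$$1\le\dim\mathcal V_k\le c',\qquad\operatorname{ord}\mathcal V_k<c'\lambda_k. \tag{4.5}$$

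*Step 3: nesting.* Let $2\le k\le\ell$. We claim that every finitely supported sequence $\eta$ belonging to $\mathcal V_k$ also belongs to $\mathcal V_{k-1}$. First,

$$(\lambda_{k-1}-1)M_{k-1}\le c'R_{k-1}+(c'+1)M_{k-1}\le c'R_k+c'M_k\le(\lambda_k-1)M_k .$$

Hence $I_{k-1}-lM_{k-1}\subseteq I_k$ for $0\le l<m_k$.

Let $x\in Z_{k-1}$. Its translates by $-lM_{k-1}$, for $0\le l<m_k$, are supported in $I_k$ and orthogonal to every translate of $\xi$ by a multiple of $M_k$. So they belong to $Z_k$. By (3.3), $\eta$ is orthogonal to all their translates by multiples of $M_k$. These are all the translates of $x$ by multiples of $M_{k-1}$. Applying (3.3) again proves the claim.

*Step 4: the factorization.* Let $W_k(z)$ be the column of symbols whose polyphase vectors form a minimal basis of $\mathcal V_k$, and put $W_0=1$. By (4.5), $W_k$ has at most $c'$ entries, each a polynomial in $z$ of degree less than $c'\lambda_kM_k$.

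For $k\ge2$, Step 3 shows that each entry, written in polyphase form modulo $M_{k-1}$, is a polynomial vector in $\mathcal V_{k-1}$ of degree less than $c'\lambda_km_k$. By Lemma 7 there is a polynomial matrix $w_k$ with

$$W_k(z)=w_k(z^{M_{k-1}})W_{k-1}(z),\qquad\deg w_k<c'\lambda_km_k .$$

For $k=1$ this holds with $w_1=W_1$.

If $\ell\ge1$, a power of $u$ times the polyphase vector of $\xi$ is a polynomial vector in $\mathcal V_\ell$. So $\xi(z)=U(z^{M_\ell})W_\ell(z)$ for a row $U$ of Laurent polynomials. If $\ell=0$, take $U(z)=\xi(z)$. We have obtained (2.2) with $c'$ channels.

By (4.4) and $M_k\le2R_k$,

$$\deg w_k+m_k\le(7c'^2+2)\frac{R_k}{M_{k-1}}\le9c'^2\frac{R_k}{M_{k-1}}.$$

Summing and using (4.2), we find

$$\Theta_{c'}(\xi)\le18c'^2\mathcal L+\frac d{M_\ell}.$$

Now (4.2) gives (2.3), and (4.3) gives (2.4).

*Step 5: the construction.* Take a factorization attaining $\Theta_c(\xi)$. Use linear layers with masks $w_k$, scaling parameters $m_k$, and filter lengths $s_k=\max\{\deg w_k,m_k-1\}$. Condition (1.3) holds. With $s=\sum_ks_k$, the final width satisfies $D\le d/M_\ell+s/2$. By (3.2) and (2.2),

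$$\xi\cdot x=\sum_tU_{-t}\,h^{(\ell)}_t,$$

where $U_{-t}$ is the coefficient of $u^{-t}$ in $U(u)$.

If $D\ge2$, use Lemma 6(b) to put this form in a layer of width $1$. Then use Lemma 6(b) to make $N$ copies of it. Give this last layer ReLU activation, with the left endpoints of the $N$ subintervals as biases. The function $g_N(\xi\cdot x)$ is an affine combination of the resulting neurons. The size is at most $s+D+2N\le2\Theta_c(\xi)+2N$, and Lemma 5 converts the linear layers to ReLU layers. $\square$

## Appendix

We give the two inductions deferred from Section 3.

*Proof of Lemma 2.* The receptive fields of the positions $tm_j-r$, $0\le r\le s_j$, of layer $j-1$ lie in $E_t$. So the first assertion follows by induction from (1.1).

Suppose that $E_t\subseteq[1,d]$. Then those receptive fields also lie in $[1,d]$, and

$$1\le tm_j-s_j\le tm_j\le d/M_{j-1}\le d_{j-1}. \tag{A.1}$$

Thus no padded zero enters $y^{(j)}_t$.

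Assume inductively that $h^{(j-1)}$ is given by one continuous function of the receptive field at all positions whose fields lie in $[1,d]$. This is true for $j=1$. By (1.1) and (A.1), the same holds for $y^{(j)}$. If $j<K$, then (A.1) gives $s_j+1\le tm_j\le d_{j-1}$, so (1.2) makes the bias the same at all these positions. The property therefore passes to $h^{(j)}$, which completes the induction.

The last assertion holds because all operations after $y^{(j)}$ are continuous and use no other information about $x$. $\square$

*Proof of Lemma 5.* Put $W^{(0)}=1$ and $W^{(j)}(z)=w^{(j)}(z^{M_{j-1}})W^{(j-1)}(z)$, and let $Y^{(j)}_t=\sum_rW^{(j)}_rx_{tM_j-r}$ for $t\in\mathbb Z$. Since $\deg W^{(j)}\le R_j$, this vanishes unless $1\le tM_j\le d+R_j$, that is, unless $1\le t\le d_j$. Hence $Y^{(j)}$ is consistent with the zero padding. Moreover,

$$\sum_rw^{(j)}_rY^{(j-1)}_{tm_j-r}=\sum_{r,r'}w^{(j)}_rW^{(j-1)}_{r'}x_{tM_j-rM_{j-1}-r'}=Y^{(j)}_t .$$

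This proves (3.2) by induction.

Put $B_0=0$, and for $j\ge1$ let $B_j$ bound the absolute values of all entries of $Y^{(j)}$ on $\Omega$. With $\mathbf 1$ denoting vectors of ones, take

$$b^{(j)}_i=B_{j-1}\sum_{r:\,1\le i-r\le d_{j-1}}w^{(j)}_r\mathbf 1-B_j\mathbf 1 .$$

For $s_j+1\le i\le d_{j-1}$ the sum contains every tap, so (1.2) holds. If $h^{(j-1)}_t=Y^{(j-1)}_t+B_{j-1}\mathbf 1$ for $1\le t\le d_{j-1}$, then the argument of the activation in layer $j$ is $Y^{(j)}_t+B_j\mathbf 1$. This is nonnegative, so ReLU leaves it unchanged. The second assertion follows by induction. $\square$
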